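# A Faster Random Pseudopolynomial Algorithm for Minimum k-Cardinality Cuts in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum k-cardinality cut problem asks for a lightest cut with exactly k edges. We study it in connected simple planar graphs with n vertices and integer weights between 1 and U. Bruglieri, Maffioli and Trubian test one pair (cardinality, weight) with a randomized algorithm in time Õ(n⁵U). We give a Monte Carlo algorithm that finds all attainable pairs, and hence the optimal value for every k, in total time Õ(n^{1+ω/2}U), where ω is an exponent of matrix multiplication. This is Õ(n^{2.19}U), and the number of attainable pairs can be of order n²U. For a single k the optimal value is found in time Õ(n·min{k,√n}^ω·U), and an optimal cut in time Õ(n^{5/2}U). The main tool is a nested dissection algorithm for bivariate determinants, in which each region is represented by a small projection of an inverse matrix.

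**Keywords:** cardinality constrained cut; planar graph; pseudopolynomial algorithm; nested dissection; matrix fraction

## 1. INTRODUCTION

Prescribing the number of edges changes the nature of the minimum cut problem. Flow methods no longer apply, and in general graphs even feasibility is strongly NP-complete [4]. In planar graphs the generating function of the cuts is a Pfaffian, and this leads to pseudopolynomial algorithms. The present article reduces their running time almost to the number of coefficients of that generating function.

Throughout, G = (V, E) is a connected simple planar graph with n ≥ 3 vertices and weights w: E → {1, …, U}.

**Definition 1.** A *cut* is the set of edges between A and V∖A, for some A ⊆ V. Given k ≥ 1, the *min k-cardinality cut problem* asks for a cut of least weight among those with exactly k edges.

**Definition 2.** The *spectrum* Σ(G) is the set of pairs (k, W) such that some cut has k edges and weight W.

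The spectrum determines feasibility and the optimal value for every k.

The notation Õ hides powers of log(nU). Our algorithms are Monte Carlo, with error probability at most (nU)^{−c} for any fixed c. We fix ω ∈ (2, 3] such that a bilinear algorithm with rational coefficients multiplies μ × μ matrices in O(μ^ω) operations. Such an algorithm works modulo every large prime. One may take ω = 2.372 [1], and the recent preprint [20] allows any ω > 9/4. The numerical exponents below use the first value.

Section 1.1 compares our results with earlier ones. Section 2 reduces the problem to a determinant, and Section 3 proves two lemmas on rational matrices. Section 4 contains the main algorithm. Section 5 treats small k, and Section 6 constructs an optimal cut.

### 1.1. Complexity of the Planar Problem

Bruglieri, Maffioli and Trubian [5] reduce the problem to exact perfect matching, building on [3]. Their Proposition 5 tests whether one pair (k, W) belongs to Σ(G) in randomized time O(n⁴U log U + n⁵U). They optimize by trying successive values of W.

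General techniques give better bounds:

- One characteristic polynomial for each of O(nU) values of the weight variable costs Õ(n^{ω+1}U); compare Sato and Yamaguchi [21].
- Nested dissection [17] has been applied to cuts by Galluccio, Loebl and Vondrák [9], and to matchings in [19, 24]. It evaluates the determinant at each of O(n²U) points in time Õ(n^{ω/2}).
- Villard [23] recently computed characteristic polynomials with O(n^ω) ring operations. He repeatedly halves the block size and doubles the length of a block Wiedemann sequence [6, 14]. When degrees are tracked, this principle gives Õ(n^ωU) for our determinant. We regard that bound as known, and as the one to beat.

**TABLE 1.** Randomized time bounds for planar graphs.

| Method | Output | Time | Exponent of n |
|---|---|---|---|
| [5] | test of one pair | Õ(n⁵U) | 5 |
| Nested dissection at every point | Σ(G) | Õ(n^{2+ω/2}U) | 3.186 |
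| Principle of [23] | Σ(G) | Õ(n^ωU) | 2.372 |
| **Proposition 2** | Σ(G) | **Õ(n^{1+ω/2}U)** | **2.186** |

Proposition 2 is our main result. The spectrum can have Ω(n²U) elements (Remark 1), so it halves the gap between the upper and lower exponents for computing Σ(G). Table 2 gives the results for a single k. We know of no earlier worst-case bound below n³U for constructing the cut.

**TABLE 2.** Randomized time bounds for a given k.

| Output | Time | Reference |
|---|---|---|
| Optimal value | Õ(n·min{k,√n}^ω·U) | Proposition 3 |
| Optimal cut | Õ(n^{5/2}U) | Proposition 4 |

Trading block size against length is the principle of [23], and our analysis of random projections is a variant of that in [14, 22]. Our contribution is to carry this out inside a separator hierarchy, so that no dense matrix of dimension larger than O(√n) is formed. Two devices make this possible. The projections have polynomial entries, which makes them uniformly random on a state space that we never construct. The factors of the determinant that a projection loses have few distinct roots, and we recover them from their logarithmic derivative.

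## 2. THE SPECTRUM AS A DETERMINANT

An edge set is *even* if every vertex has even degree in it. The cuts of G correspond to the even sets of the geometric dual G\*.

Replace each vertex of G\*, of degree j ≥ 3, by a cycle of length j, and attach the j edge ends in their cyclic order. The result is a loopless cubic plane multigraph H with O(n) edges. The edges inherited from G are *real*. They keep their weight and have cardinality c(e) = 1. The other edges have c(e) = w(e) = 0.

The real edges of an even set of H form an even set of G\*. Conversely, an even set of G\* meets each new cycle in an even number of vertices, and joining consecutive pairs along the cycle extends it to an even set of H. Hence Σ(G) consists of the pairs (c(F), w(F)) with F even in H.

We need a slightly more general problem. Let E₀, F₀ ⊆ E(H). The *value* of an even set F ⊆ E₀ is the pair (c, w) of the set (F △ F₀) ∩ E₀. Let Σ(E₀, F₀) be the set of these values, so that Σ(G) = Σ(E(H), ∅). For e ∈ E₀ introduce a variable ξ_e and put

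- a_e = 1 and b_e = ξ_e y^{c(e)}z^{w(e)} if e ∉ F₀,
- a_e = y^{c(e)}z^{w(e)} and b_e = ξ_e if e ∈ F₀.

Define

$$Z=\sum_{F\subseteq E_0\text{ even}}\ \prod_{e\in F}b_e\prod_{e\in E_0\setminus F}a_e .$$

The coefficient of y^k z^W in Z is a nonzero polynomial in ξ exactly when (k, W) ∈ Σ(E₀, F₀).

Our matrices are indexed by the N = 2|E₀| half-edges of E₀. Let Γ be the bounded-degree graph in which two half-edges are adjacent if their edges have a common endpoint. In diag(a) and diag(b), both halves of e carry the value of e. The next lemma is the classical construction of Fisher [8] and Kasteleyn [15].

**Lemma 1.** *There is a matrix Λ with entries 0, ±1, supported on the edges of Γ, such that*

$$\det\big(\operatorname{diag}(a)-\Lambda\operatorname{diag}(b)\big)=Z^2. \tag{1}$$

*After O(n) preprocessing of H, it is obtained in time O(N).*

**Proof.** First let E₀ = E(H), and regard all a_e and b_e as variables. Form a plane graph on the half-edges. A long edge joins the two halves of each edge, and a triangle joins the three half-edges at each vertex.

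A perfect matching uses one or three long edges at every triangle, and it is determined by its long edges. Thus the unused long edges range bijectively over the even sets of H. A Pfaffian orientation, computable in linear time, gives skew-symmetric signed adjacency matrices J of the long edges and J′ of the triangles with

$$\det(J\operatorname{diag}(x)+J')=\Big(\sum_{F\text{ even}}\prod_{e\notin F}x_e\Big)^2 .$$

Here det J = 1 and J⁻¹ = −J. Put x_e = a_e/b_e, and multiply the matrix by J⁻¹ on the left and by diag(b) on the right. This gives (1) with Λ = JJ′.

For a general E₀, set a_e = 1 and b_e = 0 outside E₀. The corresponding columns become columns of the identity, and can be deleted together with their rows. ■

We compute in 𝔽 = 𝔽_p, where p is a prime of order (nU)^C and C is a large constant. Every bad event below is the vanishing of a nonzero polynomial of degree (nU)^{O(1)} at a uniformly random point, and there are (nU)^{O(1)} such events. By the Schwartz–Zippel lemma, with high probability none occurs. In particular, we replace the ξ_e by independent random elements of 𝔽, and the support of Z is then Σ(E₀, F₀).

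### 2.1. A Change of Variables

Let d = 2U. In the matrix of (1) substitute

$$y=1+u\lambda^{-U},\qquad z=1+\lambda^{-1},$$

and multiply by λ^d. We obtain a matrix K over 𝔽[u, λ].

The *grade* of a monomial λ^i u^j is i + Uj. The grade of a polynomial, or of a series in 1/λ, is the largest grade of its monomials. The word *degree*, without qualification, refers to λ.

**Definition 3.** A square matrix over 𝔽[u, λ] is *admissible* if its entries have grade at most d and its coefficient of λ^d, which is a matrix over 𝔽, is invertible.

The entries of our matrix K have grade at most d, and its coefficient of λ^d is I − Λ diag(ξ). Every principal minor of this coefficient is a polynomial in ξ with constant term 1. Hence any polynomial number of principal submatrices of K, chosen independently of ξ, are admissible with high probability. This remains true if a prescribed set of the ξ_e is set to zero.

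An admissible matrix of dimension s has two useful properties.

1. By the geometric series, its inverse is a series in 1/λ with coefficients in 𝔽[u] and grade at most −d.
2. Its determinant has degree and grade sd, and a constant leading coefficient. Every monic divisor of the determinant in 𝔽(u)[λ] lies in 𝔽[u, λ], by Gauss's lemma. Since grades add under multiplication, such a divisor has grade equal to its degree. In particular its degree in u is at most 2s.

We use fast multiplication, evaluation, interpolation and power series arithmetic without further comment [10].

Given det K up to a constant factor, we find the support of Z in time Õ(N²U), as follows. Divide by λ^{Nd} and rewrite the monomials in t = λ⁻¹ and v = uλ^{−U}. This gives a constant multiple of Z(1+v, 1+t)², whose constant term is nonzero by admissibility. Normalize that term to 1 and take the square root by Kronecker substitution and Newton iteration. Finally undo the two shifts.

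### 2.2. The Dissection

Since H is cubic, the weighted separator theorem of Lipton and Tarjan [18] gives the following.

**(S)** Any set of s edges of H can be partitioned in time O(s) into R, E₁, E₂, where |R| = O(√s), |E₁|, |E₂| ≤ 2s/3, and no vertex meets both E₁ and E₂.

The *width* of an ordering of a set S of half-edges is the largest number of edges of Γ that join a prefix to the rest of S. Apply (S) to the edges underlying S, and list first R, then E₁ recursively, then E₂ recursively. An edge of Γ leaving a given prefix must meet one of the sets R along a single branch of the recursion. Thus we obtain an ordering of width O(√|S|) in time Õ(|S|).

Let P\* be a given set of O(√N) indices, which will be empty except in Section 6. The *boundary* ∂S consists of the indices of S that lie in P\* or have a Γ-neighbor outside S. Let h be the least integer with N ≤ 16^h.

**Lemma 2.** *In time Õ(N) one can compute nested partitions of the indices, at levels ℓ = 0, …, h, with the following properties. Level ℓ has at most 16^{h−ℓ} parts. Each part S has |S| ≤ 16^ℓ and |∂S| = O(4^ℓ). For ℓ ≥ 1, it is a union of at most 16 parts of level ℓ − 1.*

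**Proof.** To split a set S with |S| ≥ 2, close an ordering of width θ into a circle and slide a window of ⌊|S|/2⌋ indices around it. The number of boundary indices in the window changes by at most one at each step, and its average is within 1/2 of |∂S|/2. At some position, therefore, both the window and its complement contain at most |∂S|/2 + 2 indices of ∂S. At most 2θ edges of Γ join the two parts. Each part thus has boundary at most

$$|\partial S|/2+2+2\theta. \tag{2}$$

Split all non-singleton parts in rounds. After j rounds there are at most 2^j parts, each of size at most σ = 16^h/2^j. Since θ = O(√σ) and 1/2 < 1/√2, induction on (2) bounds the boundaries by O(√σ). Level ℓ is the partition after 4(h − ℓ) rounds. ■

## 3. GLUING AND COMPRESSING RATIONAL MATRICES

Let T be a μ × μ matrix of rational functions of λ over a field. We expand it as a polynomial plus ∑_{i≥1} T_i λ^{−i}.

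**Definition 4.** The *pole polynomial* χ(T) is the monic least common denominator of all minors of T. The matrix T has *index at most κ* if there are nonsingular polynomial matrices D and D′, of degree at most κ, such that TD and D′T are polynomial.

The pole polynomial is multiplicative over direct sums. By the Cauchy–Binet formula, χ(XTY) divides χ(T) for polynomial matrices X and Y. We use two known results.

**Theorem 1** (realization theory; Chapter 6 of [13]). *There are constant matrices A, B, C with T_i = CA^{i−1}B for all i ≥ 1. For any such realization let ℛ be the span of the columns of all A^iB, and let 𝒩 be the intersection of the kernels of all CA^i.*

1. *χ(T) is the characteristic polynomial of A on ℛ/(ℛ ∩ 𝒩).*
2. *The least possible dimension of A is ν = deg χ(T). This is the rank of the block Hankel matrix (T_{i+j−1}), and it is attained on the first ν block rows and columns.*
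3. *If A has dimension ν and T has index at most κ, then the columns of B, AB, …, A^{κ−1}B span the whole space. So do the rows of C, CA, …, CA^{κ−1}.*

**Theorem 2** (Theorem 2.6 of [12], based on [11], together with Proposition 4.5 of [16]). *Let T have index at most κ. From T₁, …, T_{2κ+1} one can compute, in Õ(μ^ωκ) field operations, a row reduced basis D′ of the polynomial rows x for which xT is polynomial, and also det D′.*

This determinant is a constant multiple of χ(T) [13]. The strictly proper part of T equals D′⁻¹Q, where the polynomial matrix Q is obtained by one truncated product. Since D′ is row reduced, Newton iteration then gives O(κ) further terms of the expansion within the same time.

The first lemma describes how regions are joined. Part (b) is the familiar invariance of hidden modes under feedback.

**Lemma 3.** *Let K⁰ and K = K⁰ + Δ be polynomial matrices of degree d with invertible leading coefficients, where Δ is supported on P × P. Let X and Y be polynomial matrices of degree at most L, with μ rows and μ columns respectively. Suppose that the unit vectors of P occur as rows of X and, in the same positions, as columns of Y. Let Θ be the μ × μ matrix carrying the entries of Δ in those positions, so that Δ = YΘX. Put T⁰ = X(K⁰)⁻¹Y and T′ = XK⁻¹Y. Then:*

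*(a) det(I + ΘT⁰) = det K / det K⁰, and T′ = T⁰(I + ΘT⁰)⁻¹ = (I + T⁰Θ)⁻¹T⁰.*

*(b) det K / χ(T′) is a nonzero constant multiple of det K⁰ / χ(T⁰).*

*(c) If T⁰ has index at most L, then T′ has index at most 2L.*

**Proof.** (a) The first identity is Sylvester's determinant identity. Moreover

$$T'(I+\Theta T^0)=XK^{-1}(K^0+Y\Theta X)(K^0)^{-1}Y=T^0 .$$

The last identity is symmetric.

(b) Up to sign, the minors of a matrix T, including the empty minor 1, are the maximal minors of the identity stacked on T. They generate the fractional ideal (1/χ(T)). By (a),

$$\begin{pmatrix}I\\ T'\end{pmatrix}(I+\Theta T^0)=\begin{pmatrix}I&\Theta\\0&I\end{pmatrix}\begin{pmatrix}I\\ T^0\end{pmatrix}.$$

Left multiplication by a unimodular matrix preserves the ideal of maximal minors. Hence det(I + ΘT⁰)/χ(T′) is a constant multiple of 1/χ(T⁰), and (b) follows from (a).

(c) Let T⁰D be polynomial, with D nonsingular of degree at most L. Then D₁ = (I + ΘT⁰)D is polynomial and nonsingular, and T′D₁ = T⁰D. The rows of T⁰ in the positions of P have degree at most L − d. So ΘT⁰ has degree at most L, and D₁ has degree at most 2L. The other side is symmetric. ■

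The second lemma reduces the dimension of a matrix and controls what is lost.

**Lemma 4.** *Let T′ be a matrix over 𝔽(λ) of index at most 2L, with deg χ(T′) ≤ ν, and let ρ ≥ ν/L be an integer. Let Y′ consist of some unit columns followed by ρ columns of independent uniformly random polynomials of degree less than 2L. Form X′ independently in the same way, with the same numbers of unit and random rows. Put T = X′T′Y′. With probability at least 1 − 2ν/p,*

*(a) T has index at most 4L, and*

*(b) q = χ(T′)/χ(T) has at most 2L distinct roots in an algebraic closure of 𝔽.*

**Proof.** Put τ = 2L, and let A, B, C be a minimal realization of T′ on a space 𝒱. Write Y′ = ∑Y′_tλ^t and X′ = ∑X′_tλ^t. Since λ^t(λI − A)⁻¹ and A^t(λI − A)⁻¹ differ by a polynomial, T is realized by

$$A,\qquad \tilde B=\sum_tA^tBY'_t,\qquad \tilde C=\sum_tX'_tCA^t .$$

By part 3 of Theorem 1, the last ρ columns β₁, …, β_ρ of B̃ are independent and uniform in 𝒱.

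Let f₁, f₂, … be the invariant factors of A, each divisible by the next. Let f be the first one of degree at most τ, or f = 1 if there is none. The space f(A)𝒱 is a direct sum of cyclic spaces, one of dimension at most deg f_i for each i with deg f_i > τ.

Such a cyclic space, with generator v, is spanned by the vectors A^t(A^{jτ}v) with t < τ and j < ⌈deg f_i/τ⌉. Here ⌈deg f_i/τ⌉ ≤ 2 deg f_i/τ, and these numbers sum to at most 2ν/τ ≤ ρ. Therefore some vectors v₁, …, v_ρ ∈ f(A)𝒱 have the property that the A^tv_j with t < τ span f(A)𝒱.

This property is certified by a minor of degree at most ν in the coordinates of the v_j. The vectors f(A)β_j are independent and uniform in f(A)𝒱, so they have the property with probability at least 1 − ν/p. In that case

$$f(A)\mathcal V\subseteq\operatorname{span}\{A^t\beta_j:\ t<2\tau,\ j\le\rho\}. \tag{3}$$

For each column β of B̃, apply (3) to the vector A^{2τ−deg f}f(A)β. These relations form a polynomial matrix D = λ^{2τ}I + (lower terms) with ∑A^tB̃D_t = 0. Hence TD is polynomial.

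The transpose of A has the same invariant factors. The same argument, with the same f and the same failure probability, therefore gives a left denominator of degree 2τ. This proves (a).

Let ℛ and 𝒩 refer to the realization A, B̃, C̃. By (3) we have f(A)𝒱 ⊆ ℛ, and the transposed statement gives f(A)𝒩 = 0. By Theorem 1, q is the product of the characteristic polynomials of A on 𝒱/ℛ and on ℛ ∩ 𝒩. Both spaces are annihilated by f(A), so every root of q is a root of f. ■

## 4. A RANDOM PSEUDOPOLYNOMIAL ALGORITHM FOR THE SPECTRUM

We return to matrices over 𝔽[u, λ]. Draw a list Φ of O(N) independent random elements of 𝔽, long enough for the interpolations below. With high probability they are distinct. A subscript α denotes the substitution u = α. Put

$$L_\ell=4^\ell d\qquad(0\le\ell\le 2h+1).$$

**Definition 5.** Let K be an admissible matrix on an index set S, with |S| ≤ N, and let P ⊆ S. Consider T = XK⁻¹Y, where

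- X and Y are matrices over 𝔽[λ] of degree at most L_ℓ;
- T is square, of dimension μ ≤ |P| + ⌈4|S|/4^ℓ⌉;
- the first |P| rows of X, and the first |P| columns of Y, are the unit vectors of P in the same order;
- T_α has index at most L_ℓ for every α ∈ Φ.

A *summary of (K, P) at level ℓ* consists of the expansion of such a T down to λ^{−2L_ℓ−1}, together with the monic polynomial g proportional to det K/χ(T).

The matrices X and Y are not stored. Since T has grade at most 2L_ℓ, each stored entry consists of O(L_ℓ) polynomials in u of degree O(4^ℓ). Thus O(4^ℓ) values of u determine the stored expansion, although χ(T) may have a much larger degree in u. This is the source of the saving.

**Lemma 5.** *Let T = XK⁻¹Y be square, where K is admissible of dimension at most N, and X, Y are matrices over 𝔽[λ] of degree O(Nd). Then χ(T) divides det K. For all α ∈ 𝔽 the polynomial χ(T_α) divides χ(T)_α, and the two are equal for all but O(N²d) values of α.*

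**Proof.** The product of det K and a minor of T is, up to sign, the determinant of K bordered by rows of X and columns of Y. It is therefore a polynomial. So χ(T) divides det K and lies in 𝔽[u, λ].

The product of χ(T) and any minor of T is a polynomial in λ. Its coefficients lie in 𝔽[u], because those of the expansion of T do. Substituting u = α shows that χ(T_α) divides χ(T)_α.

Let ν = deg χ(T) ≤ Nd. The first ν block rows and columns of the Hankel matrix contain a nonzero ν × ν minor, whose entries have degree O(N) in u. If α is not a root of this minor, then deg χ(T_α) ≥ ν. ■

The basic operation receives summaries at level ℓ − 1 of at most 16 pairs (K_i, P_i) on disjoint index sets, with matrices T^{(i)} and polynomials g_i. It also receives a set P ⊆ ⋃P_i and a matrix Δ supported on (⋃P_i) × (⋃P_i), such that K = ⊕K_i + Δ is admissible. Let S be the index set of K, and put L = L_{ℓ−1}.

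**Algorithm 1.** Merge

1. Draw X′ and Y′ as in Lemma 4, with ρ = ⌈4|S|/4^ℓ⌉ and with unit rows and columns selecting P. Define T⁰ = ⊕T^{(i)}, T′ = T⁰(I + ΘT⁰)⁻¹ as in Lemma 3, T = X′T′Y′ and q = χ(T′)/χ(T).
2. For O(4^ℓ) points α ∈ Φ:
   - (a) extend the expansion of T⁰_α to O(L) terms by Theorem 2;
   - (b) compute T′_α and T_α down to λ^{−8L−1};
   - (c) compute q_α = χ(T′_α)/χ(T_α), and the first 4L + 1 terms of (∂_λq_α)/q_α.
3. Interpolate in u these terms of T and of (∂_λq)/q.
4. For 2|S| + 1 points α ∈ Φ, reconstruct (∂_λq_α)/q_α from its first 4L + 1 terms, and recover q_α.
5. Interpolate q. Return the expansion of T and g = q∏g_i.

**Lemma 6.** *With high probability, Merge returns a summary of (K, P) at level ℓ. If M is the sum of the dimensions of T⁰ and T, its running time is*

$$\tilde O\big((M^\omega16^\ell+|S|^2)\,U\big). \tag{4}$$

**Proof.** By Lemma 3(a), T has the form XK⁻¹Y. The new X and Y have degree at most 3L ≤ L_ℓ and contain the required unit vectors.

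Fix α ∈ Φ. By Lemma 3(c), T′_α has index at most 2L. By Lemma 5, its pole polynomial has degree at most |S|d ≤ ρL. The new random choices are independent of Φ and of all earlier choices, so Lemma 4 applies. Thus, with high probability, for every α ∈ Φ the matrix T_α has index at most 4L = L_ℓ, and χ(T′_α)/χ(T_α) has at most 2L distinct roots.

The exact matrices T′ and T are defined without reference to Φ. By Lemma 5, with high probability their pole polynomials specialize correctly at every α ∈ Φ. The quotient in step 2(c) is then the specialization of q. Finally, Lemma 3(b) over 𝔽(u) shows that det K/χ(T′) is proportional to ∏g_i. So g = q∏g_i is the required polynomial.

We now check the individual steps and their cost.

*Step 2.* The matrix I + ΘT⁰_α is block triangular. One diagonal block is an identity. The other, in the positions of ⋃P_i, is a power series in 1/λ. Its determinant has degree zero by Lemma 3(a), so its constant term is invertible and Newton iteration applies. All factors in step 2(b) have degree O(L), so O(L) terms of each suffice. Theorem 2 gives both pole polynomials. One point costs Õ(M^ωL), and all points together cost Õ(M^ω16^ℓU). Multipoint evaluation of the input summaries fits within this bound.

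*Step 3.* The polynomial q is a monic divisor of det K, so (∂_λq)/q has grade at most −1. Its first 4L + 1 coefficients therefore have degree O(4^ℓ) in u, as do the stored coefficients of T. The interpolation is exact and costs Õ(M²16^ℓU).

*Step 4.* Since q_α has at most 2L distinct roots, its logarithmic derivative has a denominator of degree at most 2L. Hence 4L + 1 terms determine it. Its first |S|d + 1 coefficients are the degree of q_α and the power sums of its roots. As p > |S|d, one power series exponential recovers q_α. The cost is Õ(L + |S|d) per point. Including multipoint evaluation, the total is Õ((16^ℓ + |S|²)U).

*Step 5.* Both q and g have degree at most |S|d in λ and at most 2|S| in u. The interpolation is exact, and the step costs Õ(|S|²U). ■

**Proposition 1.** *Let K be an N × N matrix whose off-diagonal entries are supported on the edges of Γ. Suppose that its principal submatrices K_S are admissible for all parts S of Lemma 2. Then, with high probability, in time Õ(N^{1+ω/2}U) one can compute a summary of (K, P\*) at level h, and det K up to a constant factor.*

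**Proof.** At level 0 the parts are singletons S = {i}. We take P = S, T = 1/K_{ii} and g = 1, at a cost of Õ(U) each.

For ℓ = 1, …, h and each part S of level ℓ, apply Merge to the parts of level ℓ − 1 contained in S, with P = ∂S. The matrix Δ consists of the entries joining different parts, so it is supported on their boundaries. Here M = O(4^ℓ) and |S| ≤ 16^ℓ. By (4), level ℓ costs

$$\tilde O\big(16^{h-\ell}\cdot4^{\ell\omega}\,16^\ell\,U\big)=\tilde O\big(N\,4^{\ell\omega}\,U\big).$$

Since 4^h = O(√N), the total is Õ(N^{1+ω/2}U). At level h we have a summary of (K, P\*).

For ℓ = h + 1, …, 2h, apply Merge to the preceding summary alone, with Δ = 0 and P = ∅. Now M = O(4^{2h−ℓ}), and (4) becomes

$$\tilde O\big(4^{(2h-\ell)(\omega-2)}N^2U\big). \tag{5}$$

This is again Õ(N^{1+ω/2}U).

At level 2h the matrix T has dimension O(1). Compute χ(T_α) at 2N + 1 points of Φ by Theorem 2, interpolate χ(T) using Lemma 5, and multiply by g. This last step costs Õ(N²U). ■

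**Proposition 2 (main result).** *Let G be a connected simple planar graph with n vertices and weights in {1, …, U}. A Monte Carlo algorithm computes Σ(G) in time Õ(n^{1+ω/2}U). In particular it decides feasibility, and finds the minimum weight of a k-cardinality cut, for all k simultaneously. More generally, once H has been preprocessed, it computes Σ(E₀, F₀) in time Õ(|E₀|^{1+ω/2}U).*

**Proof.** Build the matrix K of Section 2.1. The dissection depends only on Γ and P\*, so the hypothesis of Proposition 1 holds with high probability. Compute det K up to a constant factor, and read off the support of Z as in Section 2.1. ■

**Remark 1.** The spectrum can have Ω(n²U) elements. Let U = 2^r + 1 and t ≥ r. Take a tree with t edges of weight 1, t edges of weight U, and one edge of weight 1 + 2^i for each 0 ≤ i < r. Every edge subset is a cut. The difference W − k determines the number of edges of weight U and the subset of the last r edges. Then k determines the number of unit edges. Hence there are (t + 1)²2^r attainable pairs, with n = 2t + r + 1.

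## 5. CUTS OF SMALL CARDINALITY

For k ≤ √n it is cheaper to truncate the generating function. This case needs only ordinary nested dissection and Baker's layering technique [2].

**Proposition 3.** *For G as in Proposition 2 and a given k, a Monte Carlo algorithm decides feasibility and finds the minimum weight of a k-cardinality cut in time Õ(n·min{k,√n}^ω·U).*

**Proof.** By Proposition 2 we may assume k ≤ √n. Compute breadth-first layers of G\*, and choose a residue j₀ modulo 2k at random. Obtain E₀ from E(H) by deleting the real edges between layers j and j + 1 whenever j ≡ j₀. A fixed cut with k edges survives with probability at least 1/2. It is therefore enough to find the pairs (k, W) in Σ(E₀, ∅), and to repeat O(log(nU)) times.

Consider one of the resulting slabs of at most 2k layers. In H, delete the later layers, contract the earlier ones (if any) to one vertex, and add a vertex inside each replacement cycle, adjacent to the whole cycle. The resulting planar graph has radius O(k) and contains the slab. A planar graph with s vertices and radius O(k) has a tree decomposition of width O(k), computable in time O(ks) [7]. So the graph formed by E₀ has such a decomposition. Splitting it recursively at centroid bags, as in Section 2.2, gives an ordering of the half-edges of width O(k log n) in time Õ(kn).

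Run the binary splitting from the proof of Lemma 2, using restrictions of this ordering as long as σ > k². By (2), a round with size bound σ has O(N/σ) parts, each with boundary Õ(min{k, √σ}).

Give z each of kU + 1 distinct values, and work with the matrix of (1) modulo y^{k+1}. Modulo y, its principal minors do not involve z and have constant term 1 as polynomials in ξ. So those belonging to the dissection are invertible with high probability.

For every part S, keep the determinant of its principal submatrix and the ∂S × ∂S block of the inverse. The identities of Lemma 3(a) need only invertibility. They combine two parts with M boundary indices in time Õ(M^ωk), using Newton iteration and [16]. One value of z thus costs

$$\sum_\sigma\tilde O\Big(\frac N\sigma\min\{k,\sqrt\sigma\}^{\omega}\,k\Big)=\tilde O(nk^{\omega-1}).$$

Normalize the constant term of the determinant, which does not depend on z, and take the square root modulo y^{k+1}. The coefficient of y^k has degree at most kU in z and is recovered by interpolation. The total time is Õ(nk^ωU). ■

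## 6. CONSTRUCTING AN OPTIMAL CUT

We decide the edges of a separator one at a time and then treat the two sides independently. Summaries allow the successive tests to share most of their work.

**Proposition 4.** *For G as in Proposition 2 and any (k, W) ∈ Σ(G), a Monte Carlo algorithm finds a cut with k edges and weight W in time Õ(n^{5/2}U). In particular, it finds a min k-cardinality cut within this time whenever one exists.*

**Proof.** We solve the general problem of finding an even F ⊆ E₀ with a prescribed value in Σ(E₀, F₀). Call such an F a solution, and put s = |E₀|. For bounded s we enumerate. Otherwise partition E₀ into R, E₁, E₂ by (S).

*Reduction to the two sides.* Scan R in a fixed order. Discard an edge if some solution avoids it and all edges discarded before it. Let R′ be the set of retained edges. Some solution avoids all discarded edges, and every such solution contains R′.

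Using a spanning forest of E₁ ∪ E₂ to correct degree parities, find an even F′ ⊆ E₀ with F′ ∩ R = R′. The even sets with this intersection are exactly the sets F′ △ F₁ △ F₂ with F_i ⊆ E_i even. Put F₀′ = F₀ △ F′. The value of such a set is the sum of three pairs:

- the pair (c, w) of F₀′ ∩ R;
- the value of F₁ for (E₁, F₀′);
- the value of F₂ for (E₂, F₀′).

Compute the two spectra by Proposition 2. A table lookup in time O(s²U) finds two values with the required sum, and we recurse on both sides.

*Cost of the scan.* Discarding e amounts to setting ξ_e = 0. For Q ⊆ R, let P(Q) consist of the half-edges of Q and their Γ-neighbors. Discarding edges of Q changes K only on P(Q) × P(Q), and |P(Q)| = O(|Q|).

Apply Proposition 1 with P\* = P(R). Then call the following procedure with Q = R and ℓ = h. Its input is a consecutive group Q of edges and a level-ℓ summary of the current matrix with P = P(Q).

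- If ℓ < 2h, divide Q into four consecutive groups of nearly equal size. For each nonempty group Q′ in turn, apply Merge to the input summary, with P = P(Q′) and with Δ recording the edges of Q discarded so far. Then recurse on Q′ at level ℓ + 1.
- If ℓ = 2h, then |Q| = O(1). For each e ∈ Q in turn, apply Merge with P = ∅ and with Δ recording e and the edges of Q discarded so far. Recover the determinant as at the end of the proof of Proposition 1, and from it the support of Z. Discard e if the prescribed value is still present.

At level ℓ we have |Q| = O(4^{2h−ℓ}). There are O(4^{ℓ−h}) calls of Merge that produce level ℓ, and each has cost (5). Since ω − 2 ≤ 1, every level costs Õ(4^hN²U) = Õ(s^{5/2}U). The O(√s) final tests, of cost Õ(s²U) each, obey the same bound. So do the applications of Propositions 1 and 2, because 1 + ω/2 ≤ 5/2.

The two subproblems have sizes at most 2s/3 and total size at most s. Hence the whole recursion costs Õ(s^{5/2}U).

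*Error probability.* Break all ties deterministically. The sequence of tests in an error-free run then depends only on the input, and not on the random choices. The union bound of Section 2 applies to this fixed sequence. If none of its bad events occurs, the algorithm follows it, by induction on the tests.

Starting from E₀ = E(H) and F₀ = ∅, the real edges of the solution form the required cut. The optimal W is supplied by Proposition 2. ■

## 7. FINAL REMARKS

By Remark 1, the worst-case time for computing the spectrum is now determined within a factor Õ(n^{(ω−2)/2}). This lower bound concerns the whole spectrum and does not apply to a single optimal value. Our algorithms are randomized and pseudopolynomial. They do not settle whether the planar problem can be solved in polynomial time when the weights are written in binary.

## REFERENCES

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, More asymmetry yields faster matrix multiplication, Proc. SODA, 2025.

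[2] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, J. ACM 41 (1994), 153–180.

[3] F. Barahona and W.R. Pulleyblank, Exact arborescences, matchings and cycles, Discrete Appl. Math. 16 (1987), 91–99.

[4] M. Bruglieri, F. Maffioli, and M. Ehrgott, Cardinality constrained minimum cut problems: Complexity and algorithms, Discrete Appl. Math. 137 (2004), 311–341.

[5] M. Bruglieri, F. Maffioli, and M. Trubian, Solving minimum k-cardinality cut problems in planar graphs, Networks 48 (2006), 195–208.

[6] D. Coppersmith, Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm, Math. Comp. 62 (1994), 333–350.

[7] D. Eppstein, Subgraph isomorphism in planar graphs and related problems, J. Graph Algorithms Appl. 3(3) (1999), 1–27.

[8] M.E. Fisher, On the dimer solution of planar Ising models, J. Math. Phys. 7 (1966), 1776–1781.

[9] A. Galluccio, M. Loebl, and J. Vondrák, Optimization via enumeration: A new algorithm for the max cut problem, Math. Program. 90 (2001), 273–290.

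[10] J. von zur Gathen and J. Gerhard, Modern Computer Algebra, 3rd ed., Cambridge University Press, 2013.

[11] P. Giorgi, C.-P. Jeannerod, and G. Villard, On the complexity of polynomial matrix computations, Proc. ISSAC, 2003, 135–142.

[12] S.G. Hyun, V. Neiger, H. Rahkooy, and É. Schost, Block-Krylov techniques in the context of sparse-FGLM algorithms, arXiv:1712.04177.

[13] T. Kailath, Linear Systems, Prentice-Hall, 1980.

[14] E. Kaltofen and G. Villard, On the complexity of computing determinants, Comput. Complexity 13 (2004), 91–130.

[15] P.W. Kasteleyn, Graph theory and crystal physics, in Graph Theory and Theoretical Physics, Academic Press, 1967, 43–110.

[16] G. Labahn, V. Neiger, and W. Zhou, Fast, deterministic computation of the Hermite normal form and determinant of a polynomial matrix, arXiv:1607.04176.

[17] R.J. Lipton, D.J. Rose, and R.E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979), 346–358.

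[18] R.J. Lipton and R.E. Tarjan, A separator theorem for planar graphs, SIAM J. Appl. Math. 36 (1979), 177–189.

[19] M. Mucha and P. Sankowski, Maximum matchings in planar graphs via Gaussian elimination, Algorithmica 45 (2006), 3–20.

[20] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, 2026.

[21] R. Sato and Y. Yamaguchi, Exact matching in matrix multiplication time, arXiv:2508.04081.

[22] G. Villard, Further analysis of Coppersmith's block Wiedemann algorithm for the solution of sparse linear systems, Proc. ISSAC, 1997, 32–39.

[23] G. Villard, On computing the determinant over a ring, arXiv:2611.07786, 2026.

[24] R. Yuster, Almost exact matchings, Algorithmica 63 (2012), 39–50.
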